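\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{White noise and a direct proof of the exact catalytic entropy theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ and $\rho'$ be states of a finite-dimensional system with different spectra. Wilming proved that a unitary can turn $\rho$ exactly into $\rho'$, while exactly preserving the marginal of a finite-dimensional catalyst, if and only if $H(\rho)<H(\rho')$ and $\rank(\rho)\leq\rank(\rho')$. His proof passes from approximate to exact conversions by convex geometry. This note gives a direct proof that needs neither an approximate conversion theorem nor the geometric step. A random permutation turns the error of data compression into white noise whose strength does not depend on the target, so the error can be cancelled in advance by solving one linear equation. The only estimates used are the weak law of large numbers and Stirling's formula. A single construction covers the quantum theorem and its classical version, in which the unitary is a permutation.
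\end{abstract}

\section{Introduction and results}

Write $H(\rho)=-\Tr[\rho\log\rho]$ for the von~Neumann entropy, with logarithms to base $2$. Boes et al.~\cite{Boes} proposed the following statement as the catalytic entropy conjecture (CEC). Wilming proved it, first up to an arbitrarily small error on the system~\cite{WilmingApprox} and then exactly~\cite{Wilming}.

\begin{theorem}[CEC \cite{Wilming}]\label{thm:quantum}
For density matrices $\rho,\rho'$ on $\mathbb C^d$ that are not unitarily equivalent, the conditions
\begin{equation}\label{eq:cond}
H(\rho)<H(\rho'),\qquad \rank(\rho)\leq\rank(\rho')
\end{equation}
are necessary and sufficient for the existence of a finite-dimensional density matrix $\sigma$ and a unitary $U$ with
\begin{equation}\label{eq:cat}
\Tr_2[U(\rho\otimes\sigma)U^\dagger]=\rho',\qquad
\Tr_1[U(\rho\otimes\sigma)U^\dagger]=\sigma .
\end{equation}
\end{theorem}

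As in Ref.~\cite{Wilming}, the catalyst $\sigma$ is obtained from a statement about many copies, and this is where the difficulty lies. The passage from many copies to a catalyst is carried out in Appendix~\ref{app:catalyst}.

\begin{lemma}[\cite{Wilming}]\label{lem:main}
For $\rho,\rho'$ as in Theorem~\ref{thm:quantum}, the conditions \eqref{eq:cond} hold if and only if, for some $n$, we have $\rho^{\otimes n}\succeq\rho'_n$ for a state $\rho'_n$ whose $n$ single-site marginals all equal $\rho'$.
\end{lemma}

The majorization relation $\omega\succeq\omega'$ says that $\omega'$ is a finite mixture of unitary conjugates of $\omega$. For probability vectors, $P\succeq P'$ says that $P'$ is a mixture of permutations of $P$. In both cases it is immediate that the relation is transitive and is preserved under mixing right-hand sides.

The construction below only permutes eigenvalues. It therefore also proves the classical theorem, in which $H$ is the Shannon entropy and the rank is the size of the support.

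\begin{theorem}[classical CEC \cite{Wilming}]\label{thm:classical}
Let $p,p'$ be probability vectors of length $d$, neither a rearrangement of the other. The conditions $H(p)<H(p')$ and $\rank(p)\leq\rank(p')$ are necessary and sufficient for the existence of a finite probability vector $q$ such that some permutation of the entries of $p\otimes q$ has first marginal $p'$ and second marginal $q$.
\end{theorem}

The purpose of this note is to prove these three results more simply. Ref.~\cite{Wilming} uses smooth min- and max-entropies and a concentration bound of Holenstein and Renner~\cite{HR} to reach every target near $\rho'$ approximately, with one common $n$. It then shows that the reachable marginals form a compact convex set, and that such a set cannot closely approximate a whole ball without containing its centre. The quantum catalyst further requires the Schur--Horn theorem and a dephasing register, and the classical catalyst has a separate construction~\cite{WilmingApprox}.

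Here we write the output down instead. Let $u$ be the uniform distribution on the support of $p'$. We move the likely words of $p^{\otimes n}$ into a set of words with prescribed letter frequencies $t$, and we shuffle the unlikely words at random. Every letter of the output then has distribution exactly
\[
\lambda t+(1-\lambda)u ,
\]
where $\lambda$ is close to $1$ and \emph{does not depend on $t$}. We set this equal to $p'$, solve for $t$, and round $nt$ to integers without bias. None of the tools listed in the previous paragraph is needed.

\section{Resource theories}

Catalysts that may become correlated with the system also give single-shot meanings to the free energy~\cite{Mueller,SS} and to the entanglement entropy~\cite{Kondra}. For a broad class of resource theories, Ao, Philip and Streltsov~\cite{Ao} showed that approximate conversion with such a catalyst is equivalent to asymptotic conversion of marginals. Closest to our subject, Lai and Zhang~\cite{LZ} recently characterized exact catalytic conversion to full-rank targets under thermal operations. They surround the target by a simplex of approximately reachable states and take a direct sum of catalysts. Thus they too derive exactness from an approximate theorem by convex geometry.

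The individual tools used below are old. Mapping likely words into type classes is standard in information theory~\cite{CT} and in thermodynamic resource theories~\cite{Brandao}. Symmetrizing an error into white noise is known as twirling~\cite{BDSW}. The rounding rule is systematic sampling~\cite{Madow}. The catalyst is a variant of the clock construction of Refs.~\cite{Duan,SS}, with the randomness stored in the catalyst as in the classical part of Ref.~\cite{WilmingApprox}. The necessity of \eqref{eq:cond} goes back to Ref.~\cite{Boes}. What this note contributes is the use of twirling to make the error independent of the target, and the resulting formula \eqref{eq:output} for an output with exact marginals.

\section{Open problems}

Ref.~\cite{Wilming} asks whether the state in Lemma~\ref{lem:main} can also be close to $\rho'^{\otimes n}$. A small change in our formula shows that it can. The proof is in Appendix~\ref{app:close}, and nothing else depends on it.

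\begin{proposition}\label{prop:close}
Let $\rho,\rho'$ be density matrices on $\mathbb C^d$ satisfying \eqref{eq:cond}, and let $\epsilon>0$. For all sufficiently large $n$, the state $\rho'_n$ in Lemma~\ref{lem:main} can be chosen with $\frac12\|\rho'_n-\rho'^{\otimes n}\|_1\leq\epsilon$.
\end{proposition}

Ref.~\cite{Wilming} also asks about infinite-dimensional catalysts when $H(\rho)=H(\rho')$. Our argument needs a strict entropy gap and says nothing about that case.

\section{The proof}\label{sec:proof}

For a nonempty subset $B$ of a finite set $\Omega$, let $u_B$ be the distribution on $\Omega$ that is uniform on $B$ and zero elsewhere. The point of the next lemma is that $\lambda$ is the same for all $T$.

\begin{lemma}[White noise]\label{lem:noise}
Let $P$ be a probability distribution on a finite set $\Omega$, and let $A\subseteq\Omega$ satisfy $P(A)>\alpha:=|A|/|\Omega|$. Then for every $T\subseteq\Omega$ with $|T|\geq|A|$,
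\begin{equation}\label{eq:noise}
P\succeq\lambda u_T+(1-\lambda)u_\Omega,
\qquad\text{where}\quad
\lambda:=\frac{P(A)-\alpha}{1-\alpha}\in(0,1].
\end{equation}
\end{lemma}

\begin{proof}
Permute $A$ and its complement separately and uniformly at random. The resulting distribution is constant on $A$, constant off $A$, and gives $A$ the weight $P(A)=\lambda+(1-\lambda)\alpha$. Hence it equals $\lambda u_A+(1-\lambda)u_\Omega$. Now apply any permutation of $\Omega$ that maps $A$ into $T$, followed by a uniformly random permutation of $T$. This sends $u_A$ to $u_T$ and fixes $u_\Omega$.
\end{proof}

\paragraph{Sufficiency.}
Assume \eqref{eq:cond}. After a unitary on each copy (a permutation in the classical case), $\rho$ and $\rho'$ are diagonal in a common basis, with diagonals $p,p'$ satisfying $\supp(p)\subseteq\supp(p')$. We will only permute words over $\supp(p')$, leaving all other words fixed. So we may assume that all $d$ entries of $p'$ are positive. Put $\Omega=\{1,\dots,d\}^n$ and $u=(1/d,\dots,1/d)$, and fix $h$ with $H(p)<h<H(p')$. All limits are for $n\to\infty$.

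\emph{The noise.} Let
\[
A=\{x\in\Omega: p^{\otimes n}(x)\geq2^{-nh}\}.
\]
Then $|A|\leq2^{nh}$, so $|A|/|\Omega|\to0$ because $h<H(p')\leq\log d$. Under $p^{\otimes n}$ the variables $-\log p_{x_i}$ are i.i.d.\ with mean $H(p)<h$, so $p^{\otimes n}(A)\to1$ by the weak law of large numbers. Thus Lemma~\ref{lem:noise} applies to $P=p^{\otimes n}$ for large $n$, and $\lambda\to1$. Define $t\in\mathbb R^d$ by
\begin{equation}\label{eq:t}
\lambda t+(1-\lambda)u=p'.
\end{equation}
The entries of $t$ sum to $1$, and $t\to p'$. Since $p'$ has positive entries, $t$ is a probability vector for large $n$.

\emph{The rounding.} Put $s_a=n(t_1+\dots+t_a)$ and $s_0=0$. Draw $\theta$ uniformly from $[0,1)$ and set
\[
m_a=\lfloor s_a+\theta\rfloor-\lfloor s_{a-1}+\theta\rfloor,\qquad a=1,\dots,d.
\]
These are nonnegative integers with sum $n$, and $|m_a-nt_a|<1$. Since $\E\lfloor s+\theta\rfloor=s$ for every real $s$, we have $\E[m/n]=t$. Let $T_m\subseteq\Omega$ be the type class of $m$, that is, the set of words containing each letter $a$ exactly $m_a$ times. Stirling's formula gives, uniformly in $m$,
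\begin{equation}\label{eq:stirling}
\frac1n\log|T_m|=\frac1n\log\frac{n!}{m_1!\cdots m_d!}=H(m/n)+O\Big(\frac{\log n}{n}\Big).
\end{equation}
Now $m/n\to p'$ uniformly in $\theta$, and $H(p')>h$. So for large $n$ we have $|T_m|\geq2^{nh}\geq|A|$ for every $\theta$.

\emph{The output.} Apply Lemma~\ref{lem:noise} with $T=T_m$ and average over the finitely many values of $m$:
\begin{equation}\label{eq:output}
p^{\otimes n}\ \succeq\ p'_n:=\lambda\,\E[u_{T_m}]+(1-\lambda)u^{\otimes n}.
\end{equation}
By symmetry, each single-site marginal of $u_{T_m}$ is $m/n$. Each single-site marginal of $p'_n$ is therefore $\lambda t+(1-\lambda)u=p'$. Taking $\rho'_n=\mathrm{diag}(p'_n)$ proves sufficiency in Lemma~\ref{lem:main}. Appendix~\ref{app:catalyst} turns this into sufficiency in Theorem~\ref{thm:quantum}, and also in Theorem~\ref{thm:classical}, because \eqref{eq:output} is realized by permutations.

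\paragraph{Necessity.}
Assume \eqref{eq:cat} and let $\omega=U(\rho\otimes\sigma)U^\dagger$. A bipartite state is supported in the tensor product of the supports of its marginals. Hence $\rank(\rho)\,\rank(\sigma)=\rank(\omega)\leq\rank(\rho')\,\rank(\sigma)$, which gives the rank condition. Subadditivity of the entropy gives
\[
H(\rho)+H(\sigma)=H(\omega)\leq H(\rho')+H(\sigma),
\]
with equality only if $\omega=\rho'\otimes\sigma$. In that case $\Tr[\rho^k]\,\Tr[\sigma^k]=\Tr[\rho'^k]\,\Tr[\sigma^k]$ for all $k\geq1$. Power sums determine the spectrum, so $\rho$ and $\rho'$ would be unitarily equivalent, which is excluded. This proves necessity in Theorem~\ref{thm:quantum}. Necessity in Theorem~\ref{thm:classical} is the special case of diagonal matrices. Necessity in Lemma~\ref{lem:main} follows too, since Appendix~\ref{app:catalyst} produces \eqref{eq:cat} from any state $\rho'_n$ as in that lemma. \qed

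\appendix

\section{The catalyst and the unitary}\label{app:catalyst}

Suppose that all single-site marginals of $\rho'_n=\sum_j r_j\chi_j$ equal $\rho'$, where $(r_j)$ is a finite probability vector and $\chi_j=V_j\rho^{\otimes n}V_j^\dagger$ with $V_j$ unitary. The catalyst consists of $n$ cells, each a copy of the system, together with a register holding a label $j$ and a clock value $k\in\{1,\dots,n\}$. Define states of the cells by
\[
\sigma_{j,k}=\rho^{\otimes(k-1)}\otimes\Tr_{1,\dots,k-1}[\chi_j],\qquad k=1,\dots,n+1,
\]
so that $\sigma_{j,1}=\chi_j$ and $\sigma_{j,n+1}=\rho^{\otimes n}$. The catalyst state is
\[
\sigma=\sum_j\sum_{k=1}^n\frac{r_j}{n}\,\sigma_{j,k}\otimes\ketbra{j,k}{j,k}.
\]
The unitary $U$ performs three steps, the first two controlled by the register:
\begin{enumerate}
\item swap the system with cell $k$;
\item if $k=n$, apply $V_j$ to the cells;
\item advance the clock cyclically, $k\mapsto k+1$ for $k<n$ and $n\mapsto1$.
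\end{enumerate}

Consider the term $(j,k)$ of $\rho\otimes\sigma$. After the swap, the system is in the $k$-th marginal of $\chi_j$, and the reduced state of the cells is $\sigma_{j,k+1}$. If $k=n$, the second step turns $\sigma_{j,n+1}$ into $\sigma_{j,1}$. After the third step, the cells are thus in the state that belongs to the new clock value. The weights $r_j/n$ do not depend on $k$, so the marginal of the catalyst is again $\sigma$. On the system, averaging over $j$ gives the $k$-th marginal of $\rho'_n$, which is $\rho'$ for every $k$. This proves \eqref{eq:cat}.

If $\rho$ is diagonal and the $V_j$ are permutation matrices, then $\sigma$ is diagonal and $U$ is a permutation matrix, as Theorem~\ref{thm:classical} requires.

\section{Proof of Proposition~\ref{prop:close}}\label{app:close}

Keep $p,p',h,A$ and $\lambda$ from Section~\ref{sec:proof}. Let $G$ be the union of all type classes with at least $2^{nh}$ elements. By \eqref{eq:stirling}, for large $n$ it contains every word whose letter frequencies lie in a small fixed neighbourhood of $p'$. Hence $p'^{\otimes n}(G)\to1$ by the law of large numbers. Let $g$ be $p'^{\otimes n}$ conditioned on $G$. Since $p'^{\otimes n}$ is constant on each type class, $g$ is a mixture of distributions $u_T$ with $|T|\geq|A|$. Moreover $\|g-p'^{\otimes n}\|_1\to0$, so the single-site marginal $\bar g$ of $g$, which is the same at all sites, tends to $p'$.

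Fix $0<\gamma<\min(\epsilon,1)$ and replace \eqref{eq:t} by
\[
\lambda\big[(1-\gamma)\bar g+\gamma t\big]+(1-\lambda)u=p'.
\]
Again the entries of $t$ sum to $1$ and $t\to p'$, so the rounding step applies unchanged. For large $n$, Lemma~\ref{lem:noise} and averaging give
\[
p^{\otimes n}\succeq p'_n:=\lambda\big[(1-\gamma)g+\gamma\,\E[u_{T_m}]\big]+(1-\lambda)u^{\otimes n}.
\]
All single-site marginals of $p'_n$ equal $p'$, and
\[
\tfrac12\|p'_n-p'^{\otimes n}\|_1\leq\tfrac12\|g-p'^{\otimes n}\|_1+\gamma+(1-\lambda)\longrightarrow\gamma<\epsilon .
\]
Thus $\rho'_n=\mathrm{diag}(p'_n)$ has the required properties for all sufficiently large $n$. \qed

\end{document}
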